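\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests for time series with arbitrary innovations: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent data, the noise averages out in all large leaves of all regression trees, whatever the distribution of the inputs. In an autoregression each response is reused as an input, and the corresponding theory assumes that the innovations have a density. We determine when this assumption can be dropped. If the model has order one and Lipschitz constant at most one, trees concentrate uniformly for every light-tailed innovation law, without mixing or stationarity. If the Lipschitz constant exceeds one, or the order is at least two, there are stationary models with $\pm1$ innovations for which all balanced random-split forests are inconsistent. From order two onwards this happens for smooth and arbitrarily strong contractions.
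\end{abstract}

\section{Introduction}
A random forest \cite{breiman} averages regression trees whose leaves are selected by looking at the data. One way of handling this selection, put forward by Wager and Walther \cite{ww}, is to show that the average response is accurate in all leaves that could have been selected. For $T$ i.i.d.\ observations, the key estimate needs no assumption on the inputs. Conditionally on them, rectangles pick out only polynomially many subsets of the sample. Hence sub-Gaussian noise has an average of order at most $\sqrt{\log T/k}$ in every rectangle with at least $k$ points; see Bettinger, Portier and Saumard \cite[Theorem~2]{bps}.

This argument is not available for the nonlinear autoregression
\begin{equation}\label{model}
Y_t=f(X_t)+\eps_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p}),\qquad t\ge1,
\end{equation}
since the inputs $X_1,\dots,X_T$ determine all innovations but the last. Davis and Nielsen \cite{dn} instead assume that $f$ is bounded and that $\eps_1$ has an almost everywhere positive density with suitable tails. This makes the process exponentially mixing. In the stationary case they obtain uniform concentration at the rate $(\log T)^2/\sqrt k$ and, for Lipschitz $f$, consistency of a large class of forests. Shiraishi, Nakamura and Shibuki \cite{sns} treat quantile forests under the same conditions on the model, and Zhang, Lu and Zheng \cite{zlz} study another variant of the forest.

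Davis and Nielsen describe the positive density as convenient. We ask whether it is more than that: \emph{can a forest with large leaves fit the noise, merely because responses are reused as inputs?} The answer depends on the order $p$ and the Lipschitz constant $C$ of $f$, and we give it for all their values.

For a first order model with $C\le1$ the answer is no. Uniform concentration holds for every innovation law satisfying Bernstein's condition and every initial distribution. The rate is the i.i.d.\ rate $\sqrt{\log T/k}$ when $C<1$, and $\log T/\sqrt k$ when $C=1$. This covers non-mixing processes such as that of Andrews \cite{andrews}, as well as unit root processes. In all other cases the answer is yes. There are models with $\pm1$ innovations for which \emph{every} forest in the class of \cite{dn} is inconsistent, because its leaves collect only observations with $\eps_t=1$. This remains so for leaves as large as $T/\log T$, and for median trees, whose splits are computed from the inputs alone.

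Some related work should be mentioned. Empirical processes of contracting chains have been studied without mixing, but under continuity conditions on the stationary distribution function \cite{ddv,durieu}. Gy\"orfi, Morvai and Yakowitz \cite{gmy} show that partitioning estimates can be inconsistent for ergodic series. Their examples have deterministic dynamics and specially designed cells which contain no data, whereas ours are driven by i.i.d.\ noise and all cells are well populated. We also borrow two ideas from online learning. The first is that binary search defeats uniform martingale laws over thresholds \cite{littlestone,rst}. The second is that a predictor making few mistakes yields a small family of predictable sequences \cite{bdps}. Our contribution is to decide which autoregressions can carry out a binary search.

Section~\ref{s:conc} states the concentration inequality (Theorem~\ref{t:conc}). Section~\ref{s:cons} gives the positive and negative results on forests (Theorems~\ref{t:cons} and~\ref{t:neg}) and the resulting threshold (Corollary~\ref{c:iff}). The counterexamples are specified in Section~\ref{s:ex}, and the proofs are collected in Section~\ref{s:proofs}.

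\section{Concentration of regression trees for arbitrary innovations}\label{s:conc}
Let $(\eps_t)_{t\ge1}$ be i.i.d.\ and independent of the initial data $(Y_0,\dots,Y_{1-p})$, and let $\mathcal D_T=\{(X_t,Y_t):1\le t\le T\}$ be generated by \eqref{model}. We use the terminology of \cite{dn}. A partition $\Lambda$ of $\RR^p$ is recursive if it arises from $\{\RR^p\}$ by repeatedly splitting a node $A$ into $A\cap\{x_i\le\tau\}$ and $A\cap\{x_i>\tau\}$. It is $k$-valid, written $\Lambda\in\mathcal V_k$, if in addition each leaf contains $X_t$ for at least $k$ indices $t\le T$. Let $A_\Lambda(x)$ be the leaf containing $x$, and $\#A$ the number of $t\le T$ with $X_t\in A$. The regression tree and its noise-free counterpart are
\[
T_\Lambda(x)=\frac1{\#A_\Lambda(x)}\sum_{t:X_t\in A_\Lambda(x)}Y_t,\qquad
\widetilde T_\Lambda(x)=\frac1{\#A_\Lambda(x)}\sum_{t:X_t\in A_\Lambda(x)}f(X_t).
\]
We impose two assumptions.
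\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\EE[\eps_1]=0$ and, for some $c\in(0,\infty)$, $\EE[|\eps_1|^j]\le j!\,c^{j-2}$ for all $j\ge3$.
\item\label{A2} $f(x)=g(x_1)$, where $g\colon\RR\to\RR$ is $C$-Lipschitz for some $C\le1$.
\end{enumerate}
The first is the moment condition of \cite{dn}. It allows the innovations to be discrete or singular. The second restricts the process but not the trees, which may split on all $p$ lags. The function $g$ need not be bounded or monotone, and no stationary solution need exist. Put
\[
H=\min\Bigl\{(\log T)^2,\ \log\frac{T}{1-C}\Bigr\},
\]
where the second entry is infinite for $C=1$.

\begin{theorem}\label{t:conc}
Assume \ref{A1} and \ref{A2}. There is a constant $\beta$, depending only on $c$ and $p$, such that for all $T\ge3$ and $k\ge H$,
\begin{equation}\label{main}
\sup_{(x,\Lambda)\in\RR^p\times\mathcal V_k}|T_\Lambda(x)-\widetilde T_\Lambda(x)|\le\beta\sqrt{H/k}
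\end{equation}
with probability at least $1-4T^{-1}$.
\end{theorem}

By averaging, the same bound holds for all forests of $k$-valid trees. For fixed $C<1$ it has the order of the bound for independent data. We do not know whether the additional factor $\sqrt{\log T}$ is needed at $C=1$.

\begin{remark}
In \cite{dn,ww}, trees are centered at the partition-optimal tree $T^*_\Lambda$, which averages $f$ over the leaf with respect to the stationary law. Such a law need not exist here, and \eqref{main} is not a statement about $T^*_\Lambda$. When both centerings are defined, they are averages of $f$ over the same leaf, so either can be used to prove consistency.
\end{remark}

\begin{remark}
Smooth noise can replace \ref{A2}, for a reason familiar from smoothed online learning \cite{hrs}. Suppose that $f$ is bounded and measurable, and that $\PP(\eps_1\in J)=O(|J|^{a})$ uniformly over intervals $J$, for some $a>0$. With probability $1-O(T^{-1})$, the values $Y_1,\dots,Y_T$ then lie in $[-T,T]$ and are more than $T^{-3/a}$ apart. Every threshold can thus be moved to a fixed grid of polynomial size, and Lemma~\ref{l:mart} gives the rate $\sqrt{\log T/k}$. No such separation is available in Theorem~\ref{t:conc}.
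\end{remark}

\section{Consistency and inconsistency of forests}\label{s:cons}
A forest is an average $\hat f_T=B^{-1}\sum_{b=1}^BT_{\Lambda_b}$, where $B$ may depend on $T$ and the partitions depend on $\mathcal D_T$ and on independent randomness. Fix $\alpha\in(0,1/2)$ and $\rho>0$, and let $m\ge2k$. As in \cite{dn}, the forest is $(\alpha,k,m)$-valid if each of its trees obeys the following rules:
\begin{enumerate}[(i)]
\item Nodes with $m$ or more data points are split.
\item Given the data and the splits above it, a node which is split is split along each direction with probability at least $\rho$.
\item A child receives at least a fraction $\alpha$ of the points of its parent.
\item No leaf has fewer than $k$ points.
\end{enumerate}
Discrete innovations may produce ties which make (i) impossible. For the positive result we therefore use a weaker rule:
\begin{enumerate}
\item[(i$'$)] In each leaf, all but at most $m$ of the inputs coincide.
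\end{enumerate}
For $p=1$ it is met by splitting for as long as (iv) permits. Below, $X$ is a copy of $X_1$ which is independent of the data and the forest, and $\mu$ is its law.

\begin{theorem}\label{t:cons}
Let $p=1$ and assume \ref{A1} and \ref{A2}. Suppose that $f$ is bounded, $(Y_t)_{t\ge0}$ is stationary and ergodic, $k/H\to\infty$ and $m/T\to0$. Then every forest obeying \textup{(i$'$)} and \textup{(iv)} satisfies $\hat f_T(x)\to f(x)$ in probability for $\mu$-almost all $x$, and $\hat f_T(X)-f(X)\to0$ in probability.
\end{theorem}

Neither the order nor the Lipschitz constant can be increased.

\begin{theorem}\label{t:neg}
Let $\PP(\eps_1=1)=\PP(\eps_1=-1)=1/2$, let $M\in(0,1/8]$, and let $m=m_T$ satisfy $m/T\to0$. Suppose that either
\begin{enumerate}[\upshape(a)]
\item $p=1$ and $C>1$, or
\item $p\ge2$ and $C>0$.
\end{enumerate}
Then there are a $C$-Lipschitz function $f$ with $|f|\le M$, a stationary ergodic solution of \eqref{model} with almost surely distinct values, a sequence $T_n\to\infty$ and a number $\pi>0$ with the following property. For all $\alpha$, $\rho$ and $k=k_T$, every $(\alpha,k,m)$-valid forest satisfies
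\begin{equation}\label{neg}
\liminf_{n\to\infty}\PP\bigl(\hat f_{T_n}(X)-f(X)\ge1/2\bigr)\ge\pi.
\end{equation}
In case \textup{(b)}, $f$ is infinitely differentiable and $\pi=2^{-p-3}$.
\end{theorem}

As the values are distinct, median splits produce valid forests in these models once $m$ is large. The two theorems therefore give the following threshold.

\begin{corollary}\label{c:iff}
Let $p\ge1$, $C>0$, $k/(\log T)^2\to\infty$ and $2k\le m=o(T)$. The following are equivalent:
\begin{enumerate}[\upshape(1)]
\item For every innovation law satisfying \ref{A1}, every bounded $C$-Lipschitz $f\colon\RR^p\to\RR$ and every stationary ergodic solution of \eqref{model}, all $(\alpha,k,m)$-valid forests satisfy $\hat f_T(X)-f(X)\to0$ in probability.
\item $p=1$ and $C\le1$.
\end{enumerate}
\end{corollary}

\begin{remark}
The error in \eqref{neg} exceeds the oscillation of $f$, so it cannot be explained by bias. In particular, concentration fails around both $\widetilde T_\Lambda$ and $T^*_\Lambda$. In case (b) with small $C$, two solutions driven by the same innovations approach each other geometrically fast. Thus, from order two onwards, no amount of contraction can replace the density assumption of \cite{dn}.
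\end{remark}

\section{Autoregressions which sort their own noise}\label{s:ex}
For signs $w_1,\dots,w_L$, the partial sum $\sum_{i\le j}w_i4^{-i}$ with $j<L$ lies below the full sum exactly when $w_{j+1}=1$. Hence one threshold sorts the partial sums according to the sign which comes next. We hide infinitely many such searches in the digits of $Y_t$, and restart each of them at rare times to obtain stationarity.

Let $(\eps_t)_{t\in\mathbb Z}$ be i.i.d.\ fair signs, and fix an integer $r\ge1$ and $\eta\in(0,1/10]$. Let $N_t$ be the largest $j\ge0$ with $\eps_{t-1}=\dots=\eps_{t-j}=1$. Call $t$ a \emph{query} if $N_t=r$, and call $\eps_t$ its answer. For $n\ge1$ take integers $R_n>r$ and $L_n\ge1$, to be chosen later, and call $t$ an \emph{$n$-reset} if $N_t\ge R_n$. Let $w^n_t$ be the word formed, in chronological order, by the answers to the queries $s<t$ which follow the last $n$-reset before $t$. For a word $w$ of length $|w|$ put
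\[
v_L(w)=(-1)^{|w|}\Bigl(1+\sum_{i\le\min\{|w|,L\}}w_i4^{-i}\Bigr),
\]
and define the digits
\[
u_t^{3n-2}=\min\{N_t,R_n\},\qquad u^{3n-1}_t=v_{L_n}(w^n_t),\qquad u^{3n}_t=\eps_{t-n}.
\]
In case (b) we replace $u^{3n-1}_t$ by $0$ if there is no $n$-reset in $[t-L_n,t)$. Each digit then depends on finitely many innovations.

The three digits take values in the finite sets $S_{3n-2}=\{0,\dots,R_n\}$, $S_{3n-1}=\{0\}\cup\{\pm v_{L_n}(w):w\text{ a word}\}$ and $S_{3n}=\{\pm1\}$. Let $\sigma_i$ be the least distance between two points of $S_i$, and put
\[
U_t=\sum_{i\ge1}\gamma_iu^i_t,\qquad \bar U=\sum_{i\ge1}\gamma_i\max S_i .
\]
The weights $\gamma_i>0$ are chosen successively, so small that
\begin{equation}\label{lex}
\sum_{l>i}\gamma_l\max S_l\le\eta\gamma_i\sigma_i,\qquad i\ge1,
\end{equation}
and that the further upper bounds below hold. By \eqref{lex}, $U_t$ determines its digits.

\medskip\noindent\emph{Case (a).} Choose $\kappa\in(1,C)$, then $r$ with $\kappa^r\ge4$, and $\eta$ with $\kappa(1+2\eta)/(1-2\eta)\le C$. Let $\gamma_0=M/(r+2)$ and require $\bar U\le\eta\gamma_0$. Add the digit $u^0_t=\min\{N_t,r+1\}$, put $\lambda(j)=\kappa^{j-r}$ for $j\le r$ and $\lambda(r+1)=\kappa^{-r}$, and define
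\begin{equation}\label{Ya}
Y_t=\eps_t+\gamma_0u^0_t+\lambda(u^0_t)U_t .
\end{equation}
The factor $\lambda$ spreads the expansion needed for one search step over $r$ time steps.

\medskip\noindent\emph{Case (b).} Take $r=p$ and require $\bar U\le\eta^{r+1}/4$. We perturb the linear autoregression $\bar Y_t=\sum_{j\ge0}\eta^j\eps_{t-j}$, which is of the type studied in \cite{andrews}. With $y_*=1+\eta+\dots+\eta^{r-2}-\eta^{r-1}$, define
\begin{equation}\label{Yb}
Y_t=\begin{cases}\eps_t+\eta y_*+U_t&\text{if }N_t=r-1,\\ \bar Y_t&\text{otherwise.}\end{cases}
\end{equation}
Here no expansion is needed, since one lag stores the past while another shows the state of the search.

Let $\chi\colon\RR\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$, and put $\psi_h(y)=y\chi(y/h)$. Different values of $(\eps_{t-1},\dots,\eps_{t-j})$ confine $\bar Y_{t-1}$ to disjoint compact sets, and $N_t=r-1$ implies $|\bar Y_{t-1}-y_*|\le2\eta^r$. Hence there are smooth functions $\Psi_i$, vanishing for $|y-y_*|\ge4\eta^r$, with $\Psi_i(\bar Y_{t-1})=u^i_t$ whenever $N_t=r-1$. We require that $\gamma_i\Psi_i$ and its first $i$ derivatives be bounded by $2^{-i}\eta$, so that $\Psi=\sum_i\gamma_i\Psi_i$ is smooth. The regression function is
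\begin{equation}\label{fb}
\begin{aligned}
f(x)={}&\eta\psi_8(x_1)+\bigl[\Psi(x_1)-\eta\psi_{8\eta^r}(x_1-y_*)\bigr]\\
&+\sum_{e=\pm1}\chi\Bigl(\frac{x_1-e-\eta y_*}{\eta^{r+1}}\Bigr)\bigl(\eta^2\psi_{8\eta^r}(x_2-y_*)-\eta(x_1-e-\eta y_*)\bigr).
\end{aligned}
\end{equation}

\section{Proofs}\label{s:proofs}
We start with Theorem~\ref{t:conc}. Let $\mathcal F_t$ be generated by the initial data and $\eps_1,\dots,\eps_t$. Consider a nonrandom finite family $\mathcal B$ of adapted $\{0,1\}$-valued processes $(b_t)_{0\le t\le T}$. We say that $\mathcal B$ \emph{covers the path} if, for each $\tau\in[-\infty,\infty]$, some $b\in\mathcal B$ satisfies $b_t=\one\{Y_t\le\tau\}$ for all $t\le T$. The member which does so may depend on the whole path.

\begin{lemma}\label{l:mart}
Assume \ref{A1} and put $D=\log(2^{p+1}T|\mathcal B|^{2p})$. Outside an event of probability at most $T^{-1}$, if $\mathcal B$ covers the path then the left-hand side of \eqref{main} is at most $\beta_0(\sqrt{D/k}+D/k)$. Here $\beta_0$ depends only on $c$.
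\end{lemma}
\begin{proof}
Consider the processes $(\zeta_t)_{1\le t\le T}$ with $\zeta_t=\prod_{i=1}^pb^i_{t-i}(1-\tilde b^i_{t-i})$ for $t\ge p$, where $b^i,\tilde b^i\in\mathcal B$, and with nonrandom values in $\{0,1\}$ for $t<p$. They are predictable, and there are at most $2^p|\mathcal B|^{2p}$ of them. If $\mathcal B$ covers the path, then for each leaf $A$ the sequence $(\one_A(X_t))_t$ agrees with one of them.

Expanding the exponential and using \ref{A1} gives $\EE[e^{\pm\lambda\eps_1}]\le e^{v\lambda^2}$ for $0<\lambda\le1/(2c)$, where $v=1+(6c)^{2/3}/2$. Thus $\exp(\pm\lambda\sum_t\zeta_t\eps_t-v\lambda^2\sum_t\zeta_t)$ has mean at most one. By a union bound, all these variables are at most $e^D$ with probability at least $1-T^{-1}$. In that case $\sum_t\zeta_t\ge k$ implies
\[
\frac{|\sum_t\zeta_t\eps_t|}{\sum_t\zeta_t}\le v\lambda+\frac D{\lambda k}.
\]
Take $\lambda=\min\{\sqrt{D/k},1/(2c)\}$.
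\end{proof}

It remains to find small covers, and \ref{A2} is assumed in Lemmas~\ref{l:cells}--\ref{l:critical}. Put $g_t(y)=g(y)+\eps_t$ and, for $s\le t$,
\[
F_{s,t}=g_t\circ\dots\circ g_{s+1},\qquad d_{s,t}(y)=F_{s,t}(y)-y,
\]
where $F_{s,s}$ is the identity. Then $Y_t-Y_s=d_{s,t}(Y_s)$. The basic observation is that $d_{s,t}$ is \emph{nonincreasing} and independent of $Y_s$. The same holds for the at most $2T^3$ members of
\[
\Phi_s=\bigl(d_{s,t}+q\,d_{u,v}\ :\ s<t\le u\le v\le s+T,\ q\in\{1,2\}\bigr).
\]
This family includes $d_{s,t}$ itself (take $u=v$), and its law does not depend on $s$. Signs take values in $\{-1,0,1\}$.

\begin{lemma}\label{l:cells}
There are a nonrandom partition of a bounded interval into at most $5T^5$ intervals, called cells, and an event $\mathcal E$ with $\PP(\mathcal E)\ge1-2T^{-1}$, on which the following holds. Each of $Y_0,\dots,Y_T$ lies in a cell and, for $s<T$, each member of $\Phi_s$ has constant sign on the cell containing $Y_s$.
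\end{lemma}
\begin{proof}
Choose a bounded interval which contains $Y_0,\dots,Y_T$ with probability at least $1-T^{-1}$. The function $\Sigma(y)=\EE[\sum_{\phi\in\Phi_0}\sign\phi(y)]$ is nonincreasing, and $|\Sigma|\le2T^3$. Let the cells be the nonempty level sets of $\lfloor T^2\Sigma\rfloor$ in the chosen interval. Some may be single points.

For $y<y'$ in a cell $I$, the sum $\sum_{\phi\in\Phi_s}(\sign\phi(y)-\sign\phi(y'))$ has nonnegative integer terms and mean less than $T^{-2}$. Exhausting $I$ by compact intervals, we see that all members of $\Phi_s$ have constant sign on $I$ with probability at least $1-T^{-2}$. By independence this remains true given $Y_s\in I$. A union bound over $s<T$ completes the proof.
\end{proof}

A cell may contain many observations, so we must understand their order within it. For a strict contraction, this order is locally the order of time.

\begin{lemma}\label{l:contr}
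If $C<1$, there is a family $\mathcal B$ which covers the path on $\mathcal E$ and satisfies $\log|\mathcal B|=O(\log(T/(1-C)))$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Put $Q=\lfloor1/(1-C)\rfloor+1$. Divide each cell $I$ with endpoints $a<a'$ into $2Q$ pieces of equal length, and regard a one-point cell as a single piece. Suppose that $\mathcal E$ holds and that $Y_s$ and $Y_t$, $s<t$, lie in one piece in the left half of $I$. If $Y_t\ge Y_s$, then $d_{s,t}\ge0$ on $I$, and $d_{s,t}(a')\ge0$ by continuity. As $F_{s,t}$ is $C$-Lipschitz,
\[
Y_t-Y_s\ge d_{s,t}(Y_s)-d_{s,t}(a')\ge(1-C)(a'-Y_s)\ge(1-C)\frac{a'-a}2>\frac{a'-a}{2Q},
\]
which is impossible. So successive visits to a piece in the left half decrease. By symmetry, visits to a piece in the right half increase.

Consequently, if $\tau$ lies in a piece $P$, there is a set $E$ of the form $\{t\le u\}$ or $\{t>u\}$, with $0\le u\le T$, such that
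\[
\one\{Y_t\le\tau\}=\one\{Y_t\text{ lies to the left of }P\}+\one\{Y_t\in P,\ t\in E\}.
\]
Let $\mathcal B$ consist of the right-hand sides for all $P$ and $E$, together with the two constant processes. Then $|\mathcal B|\le2+20QT^5(T+1)$.
\end{proof}

For $C=1$ the path can behave like a random walk inside a cell, on arbitrarily many scales. The next lemma shows that it is nevertheless unlikely to make a long sequence of geometrically shrinking moves. The reason is that a scale is likely to be used only if a Green function grows across it, while that function stays between $1$ and $T$.

\begin{lemma}\label{l:green}
Each bounded interval $I$ of length $|I|>0$ contains a nonrandom point $x$ with the following property. For $K\ge1$, the probability that there are times $0\le s_0<\dots<s_K\le T$ for which $\Delta_j=|d_{s_{j-1},s_j}(x)|$ satisfy
\begin{equation}\label{chain}
\frac{|I|}{288T}\ge\Delta_1\ge\dots\ge\Delta_K>0,\qquad \Delta_{j+3}\le\Delta_j/2\quad(1\le j\le K-3),
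\end{equation}
is at most $2^{-K}T^{290}$.
\end{lemma}
\begin{proof}
\emph{Choice of $x$.} Put $h=|I|/(48T)$ and $\theta=1-1/T$. Call $d=d_{s,t}$ \emph{irregular} at $x$ if $|d(x)|\le h$ and $|d(y)-d(x)|>|y-x|/2$ for some $y$ with $|y-x|\le h$. Otherwise call it regular. In the irregular case $|d(y)|\le3h$, since $d$ is $2$-Lipschitz.

The truncation of $-d$ to $[-3h,3h]$ is nondecreasing and defines a measure $\nu$ of mass at most $6h$. Each irregular point belongs to an interval $J$ with $\nu(J)>|J|/2$. By the Hardy--Littlewood maximal inequality on the line, such points form a set of Lebesgue measure at most $4\nu(\RR)\le24h$. Averaging over $I$, we find $x\in I$ with
\begin{equation}\label{reg}
\sum_{n\ge0}\theta^n\,\PP(d_{0,n}\text{ is irregular at }x)\le\frac{24hT}{|I|}=\frac12 .
\end{equation}

Write $\Delta(s,t)=|d_{s,t}(x)|$. For $s\le t\le u$ we have $d_{s,u}(x)-d_{t,u}(x)=F_{t,u}(F_{s,t}(x))-F_{t,u}(x)$. Hence
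\begin{equation}\label{tri1}
|\Delta(s,u)-\Delta(t,u)|\le\Delta(s,t).
\end{equation}
If $\Delta(s,t),\Delta(t,u)\le h$ and $d_{t,u}$ is regular at $x$, the same identity gives
\begin{equation}\label{tri2}
\Delta(s,t)\le2\bigl(\Delta(s,u)+\Delta(t,u)\bigr).
\end{equation}
The Green function $G(\delta)=\sum_{n\ge0}\theta^n\,\PP(\Delta(0,n)\le\delta)$ is nondecreasing, and $1\le G\le T$.

\smallskip\emph{One move.} Fix $s$ and $0<\delta'\le\delta\le h/6$. Call $t\in(s,T]$ a candidate if $\delta/2\le\Delta(s,t)\le3\delta$. Go through the candidates in increasing order, and keep $t$ if $\Delta(t',t)>\delta'/2$ for all previously kept $t'$. Let $\mathcal N=\mathcal N(s;\delta,\delta')$ be the set of kept times. The event $\{t\in\mathcal N\}$ depends only on $\eps_{s+1},\dots,\eps_t$. For each candidate $t$ there is $t'\in\mathcal N$ with $t'\le t$ and $\Delta(t',t)\le\delta'/2$. We claim that
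\begin{equation}\label{net}
\EE|\mathcal N|\le8\,\frac{G(4\delta)-G(\delta/16)}{G(\delta'/16)}.
\end{equation}

Let $\mathcal R_t$ be the set of $u\ge t$ such that $\Delta(t,u)\le\delta'/16$ and $d_{t,u}$ is regular at $x$. For $t\in\mathcal N$ and $u\in\mathcal R_t$, \eqref{tri1} and \eqref{tri2} give $\delta/16<\Delta(s,u)\le4\delta$. Moreover, the sets $\mathcal R_t$, $t\in\mathcal N$, are disjoint. Indeed, if $t'<t$ are kept, then $\Delta(t',t)\le6\delta\le h$ by \eqref{tri1}, and a common element would give $\Delta(t',t)\le\delta'/4$ by \eqref{tri2}. Therefore
\[
\sum_{t\in\mathcal N}\theta^{t-s}\sum_{u\in\mathcal R_t}\theta^{u-t}\le\sum_{u\ge s}\theta^{u-s}\one\{\delta/16<\Delta(s,u)\le4\delta\}.
\]
Here $\theta^{t-s}\ge1/4$. The inner sum on the left is independent of $\{t\in\mathcal N\}$, and by \eqref{reg} its mean is at least $G(\delta'/16)-1/2\ge G(\delta'/16)/2$. Taking expectations proves \eqref{net}.

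\smallskip\emph{Many moves.} Suppose that \eqref{chain} holds. Define $\delta_j=2^{i_j}$, $i_j\in\mathbb Z$, by $\delta_j\le\Delta_j<2\delta_j$, and put $\delta_{K+1}=\delta_K$. The sequence $(i_1,\dots,i_K)$ is nonincreasing and takes no value more than three times. Put $t_0=s_0$. If $t_{j-1}\le s_{j-1}$ and $\Delta(t_{j-1},s_{j-1})\le\delta_j/2$, then $\delta_j/2\le\Delta(t_{j-1},s_j)\le3\delta_j$ by \eqref{tri1}. So there is
\begin{equation}\label{seq}
t_j\in\mathcal N(t_{j-1};\delta_j,\delta_{j+1})
\end{equation}
with $t_j\le s_j$ and $\Delta(t_j,s_j)\le\delta_{j+1}/2$, and the induction continues up to $j=K$.

Now fix $(i_1,\dots,i_K)$ and put $a_i=G(2^{i+2})/G(2^{i-4})-1$. The events \eqref{seq} for different $j$ involve disjoint blocks of innovations. By \eqref{net}, the expected number of sequences $(t_0,\dots,t_K)$ satisfying all of them is at most
\[
T\prod_{j=1}^K8a_{i_j}\frac{G(\delta_j/16)}{G(\delta_{j+1}/16)}\le T^22^{-K}\prod_{j=1}^K16a_{i_j}.
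\]
By telescoping, $\prod_{i\in\mathbb Z}(1+a_i)\le T^6$. Hence the sum of $\prod_j16a_{i_j}$ over all admissible $(i_1,\dots,i_K)$ is at most
\[
\prod_{i\in\mathbb Z}(1+16a_i)^3\le\prod_{i\in\mathbb Z}(1+a_i)^{48}\le T^{288}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:critical}
There is a family $\mathcal B$ which covers the path with probability at least $1-3T^{-1}$ and satisfies $\log|\mathcal B|=O((\log T)^2)$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:green} with $K=\lceil\log_2(5T^{296})\rceil$ to each cell of positive length. With probability at least $1-3T^{-1}$, the event $\mathcal E$ holds and \eqref{chain} occurs for no cell. We work on this event.

Let $\tau$ lie in a cell $I$. We guess the labels $\one\{Y_t\le\tau\}$ one at a time, knowing $I$, the values up to $Y_t$ and the earlier labels. Let $a$ be the largest earlier value in $I$ with label $1$, and $a'$ the smallest with label $0$, where $a=-\infty$ and $a'=\infty$ if there are none. The label is known unless $Y_t\in I\cap(a,a')$. In that case we guess
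\[
0,\qquad 1\qquad\text{or}\qquad\one\{Y_t\le(a+a')/2\},
\]
according as the number of earlier errors is $0$, $1$ or $2$ modulo $3$. Put $K'=\lceil\log_2(576T)\rceil$ and $n=K+3K'$. We claim that fewer than $3n$ errors occur.

Suppose otherwise, and let $s_0<\dots<s_{2n-1}$ be the first $2n$ times at which one of the two constant guesses errs. Then
\begin{equation}\label{spiral}
Y_{s_0}<Y_{s_2}<\dots\le\tau<\dots<Y_{s_3}<Y_{s_1},
\end{equation}
and all these values lie in $I$. In particular $|I|>0$, and $z_j=|Y_{s_j}-Y_{s_{j-1}}|$ is decreasing in $j$. Each error of the third guess at least halves $a'-a$. Thus $z_{j+2}\le z_j/2$ for odd $j$, and so $z_{j+3}\le z_j/2$ for all $j$.

We transfer these inequalities to the point $x\in I$ of Lemma~\ref{l:green}. Put $\phi_j=d_{s_{j-1},s_j}$ and $\Delta_j=|\phi_j(x)|$. By Lemma~\ref{l:cells}, $\phi_j$ is positive on $I$ for odd $j$ and negative for even $j$. Let $(l,q)$ be $(j+1,1)$ or $(j+3,2)$. If $j$ is odd, then $Y_{s_{j-1}}<Y_{s_{l-1}}$ by \eqref{spiral}. Since $\phi_l$ is nonincreasing,
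\[
(\phi_j+q\phi_l)(Y_{s_{j-1}})\ge\phi_j(Y_{s_{j-1}})+q\phi_l(Y_{s_{l-1}})=z_j-qz_l\ge0 .
\]
As $\phi_j+q\phi_l$ belongs to $\Phi_{s_{j-1}}$, it is also nonnegative at $x$. That is, $\Delta_j\ge q\Delta_l$. The case of even $j$ is symmetric. Finally, $\Delta_1\le|x-Y_{s_0}|+|Y_{s_1}-x|\le2|I|$, so $\Delta_{1+3K'}\le|I|/(288T)$. Discarding the first $3K'$ times, we obtain \eqref{chain}. This contradiction proves the claim.

For each cell $I$ and each $E\subseteq\{0,\dots,T\}$ with $|E|<3n$, run the above procedure using its own outputs as labels. A guess made at a time in $E$ is reversed and counted as an error. This defines an adapted process. If $E$ is the actual set of errors for $\tau\in I$, the process equals $(\one\{Y_t\le\tau\})_t$. Together with the two constant processes, we obtain a cover of size at most $2+5T^5(T+2)^{3n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conc}]
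By Lemmas~\ref{l:contr} and~\ref{l:critical}, a family with $\log|\mathcal B|=O(H)$ covers the path with probability at least $1-3T^{-1}$. Apply Lemma~\ref{l:mart}, noting that $D=O(pH)$ and $H/k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
By Theorem~\ref{t:conc} and bounded convergence, it suffices to show for $\mu$-almost all $x$ that $\widetilde T_\Lambda(x)\to f(x)$ almost surely, uniformly over $\Lambda$ obeying (i$'$) and (iv).

If $x$ is an atom of $\mu$, the ergodic theorem shows that $X_t=x$ for a positive limiting fraction of the times. By (i$'$), the leaf of $x$ eventually contains at most $m=o(T)$ other inputs. The claim follows since $f$ is bounded.

For almost all other $x$, both $(x-\delta,x)$ and $(x,x+\delta)$ have positive mass for every $\delta>0$, since only countably many points of the support lack this property. Each of these two intervals then contains two disjoint intervals of positive mass. Eventually both of the latter contain more than $m$ inputs, so no leaf contains them both. Thus $A_\Lambda(x)\subseteq[x-\delta,x+\delta]$ and $|\widetilde T_\Lambda(x)-f(x)|\le\delta$ for all large $T$.
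\end{proof}

We turn to Theorem~\ref{t:neg}, and first check that the processes of Section~\ref{s:ex} are autoregressions. Both are fixed functions of $(\eps_t,\eps_{t-1},\dots)$, so they are stationary and ergodic. In case (b) put $V_t=(\bar Y_{t-2},\dots,\bar Y_{t-p})$. In case (a), all mention of $V_t$ is to be omitted.

\begin{lemma}\label{l:ar}
Let $\eta$ be small enough, depending only on $C$ and $M$. For any choice of $(R_n,L_n)_{n\ge1}$, the process \eqref{Ya}, respectively \eqref{Yb}, solves \eqref{model} for a $C$-Lipschitz $f$ with $|f|\le M$, which is smooth in case \textup{(b)}. The value $Y_t$ determines $(\eps_s)_{s\le t}$. Moreover, there are constants $a_0$ and $a_1>0$ such that
\begin{equation}\label{display}
X_t=(a_0+a_1U_{t-1},V_t)\ \text{ if $t$ is a query},\qquad|Y_{t-1}-a_0|>a_1\bar U\ \text{ otherwise.}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Case (a).} The digit sequence $u_t=(u^i_t)_{i\ge0}$ evolves as $u_{t+1}=\Pi_{\eps_t}(u_t)$, where the $i$-th digit of $\Pi_e(u)$ depends only on $e$ and $u^0,\dots,u^i$. Fix $e$ and the digits below $i$. We claim that the new $i$-th digit is a $1$-Lipschitz function of $u^i$, except that the constant may be $4$ when $i\ge1$ and $u^0=r$.

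This is clear for the counters $u^0$ and $u^{3n-2}$. The digit $u^{3n}$ is copied from $u^{3n-3}$ or from $e$. The digit $u^{3n-1}$ becomes $1$ if $u^{3n-2}=R_n$, changes from $v_{L_n}(w)$ to $v_{L_n}(we)$ if $u^0=r$, and is otherwise unchanged. Consider two distinct values before a query. If their signs differ, their distance is at least $4/3$ before the step and at most $8/3$ after it. If their signs agree, let $j$ be the first position at which the truncated words, padded with zeros, differ. The distance is then at least $4^{-j}/3$. The two appended terms are zero or have sign $e$, and both have size at most $4^{-j}$. So the distance grows by at most $4^{-j}$, which proves the claim.

Put $z(u)=\gamma_0u^0+\lambda(u^0)\sum_{i\ge1}\gamma_iu^i$, so that $|z|\le M$. Let two possible digit sequences $u$ and $\tilde u$ first differ at $i$, and put $\delta=\gamma_i|u^i-\tilde u^i|$. If $i=0$, then $|z(u)-z(\tilde u)|\ge(1-2\eta)\delta$, and after applying $\Pi_e$ the distance is at most $(1+2\eta)\delta$. If $i\ge1$, then \eqref{lex} gives
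\[
|z(u)-z(\tilde u)|\ge\lambda(1-2\eta)\delta,\qquad|z(\Pi_eu)-z(\Pi_e\tilde u)|\le\lambda'(L+2\eta)\delta,
\]
where $\lambda$ and $\lambda'$ are the scale factors before and after the step. Here $L=1$ and $\lambda'\le\kappa\lambda$ if $u^0\ne r$, while $L=4$ and $\lambda'\le\lambda/4$ if $u^0=r$. In every case the ratio of the distances is at most $\kappa(1+2\eta)/(1-2\eta)\le C$.

Thus $f(e+z(u))=z(\Pi_eu)$ is well defined and $C$-Lipschitz; note that points with different $e$ are more than $2M$ apart. Extend $f$ to $\RR$ with the same Lipschitz constant and truncate it at $\pm M$. Then \eqref{Ya} solves \eqref{model}, and $Y_t$ determines $\eps_t$ and $u_t$. A time $t$ is a query exactly when $\eps_{t-1}=1$ and $u^0_{t-1}=r-1$. So \eqref{display} holds with $a_0=1+\gamma_0(r-1)$ and $a_1=\kappa^{-1}$.

\smallskip\emph{Case (b).} We have $|\psi_h|\le h/2$, and $|\psi_h'|$ is bounded uniformly in $h$. Hence \eqref{fb} and its gradient are bounded by a fixed multiple of $\eta$. The event $N_t=r-1$ means that $(\eps_{t-1},\dots,\eps_{t-r})=(1,\dots,1,-1)$. Summing geometric series gives
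\begin{equation}\label{gaps}
\tfrac12\eta^r\le|\bar Y_{t-1}-y_*|\le2\eta^r\ \text{ if }N_t=r-1,\qquad|\bar Y_{t-1}-y_*|\ge\eta^{r-1}\ \text{ otherwise.}
\end{equation}
In particular, we always have $|Y_t-\bar Y_t|\le3\eta^{r+1}$ and
\begin{equation}\label{gaps2}
|\bar Y_t-e-\eta y_*|\ge\tfrac12\eta^{r+1},\qquad e=\pm1 .
\end{equation}
Since $r\ge2$, $N_t$ cannot equal $r-1$ at two consecutive times. This leaves three cases.
\begin{itemize}
\item If neither $N_t$ nor $N_{t-1}$ equals $r-1$, the square bracket and the sum in \eqref{fb} vanish at $X_t$, by \eqref{gaps} and \eqref{gaps2}. So $f(X_t)=\eta\bar Y_{t-1}$.
\item If $N_t=r-1$, the sum vanishes, and $f(X_t)=\eta\bar Y_{t-1}+U_t-\eta(\bar Y_{t-1}-y_*)=\eta y_*+U_t$.
\item If $N_{t-1}=r-1$, the bracket vanishes, because $|Y_{t-1}-y_*|\ge\eta^{r-1}-3\eta^{r+1}\ge4\eta^r$. Only $e=\eps_{t-1}$ contributes to the sum, with $\chi=1$, and $Y_{t-2}=\bar Y_{t-2}$. So $f(X_t)=\eta\eps_{t-1}+\eta^2\bar Y_{t-2}=\eta\bar Y_{t-1}$.
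\end{itemize}
In each case $f(X_t)=Y_t-\eps_t$. By \eqref{gaps2}, $Y_t$ reveals which line of \eqref{Yb} applies, and in either case it determines $(\eps_s)_{s\le t}$. At a query $t$ we have $N_{t-i}=r-i$ for $i\le p$. Together with \eqref{gaps2}, this gives \eqref{display} with $a_0=1+\eta y_*$ and $a_1=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
By Lemma~\ref{l:ar}, $Y_s=Y_t$ for $s\ne t$ would force the past innovations to be periodic. So the values are almost surely distinct. It remains to choose $T_n$, $R_n$ and $L_n$ so that \eqref{neg} holds.

\smallskip\emph{Choice of parameters.} Suppose that they have been chosen for all indices below $n$. Call $\ell_t=(u^1_{t-1},\dots,u^{3n-3}_{t-1})$ the type of $t$, and let $K_n$ be the number of possible types. Put $D_n=nK_n$ and $\delta_n=(nK_n2^{D_n})^{-1}$. Let $\iota_t$ be the parity of the number of queries in $[1,t)$. Choose $T=T_n>T_{n-1}$ so large that $m_T\le n^{-D_n}T$ and that, with probability at least $1-1/n$,
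\begin{equation}\label{GC}
\begin{aligned}
\frac1T\bigl|\{1\le t\le T:N_t=r,\ \eps_t=1,\ &\iota_t=\iota,\ \ell_t=\ell,\ V_t\in Q\}\bigr|\\
&\ge\frac14\PP(N_1=r,\ \ell_1=\ell,\ V_1\in Q)-\delta_n
\end{aligned}
\end{equation}
for all $\iota\in\{0,1\}$, all types $\ell$ and all products $Q$ of intervals of the form $(\tau',\tau]$.

To see that this is possible, add one independent fair bit to all $\iota_t$, which does not change the event. Then $(\eps_t,\min\{N_t,r+1\},\iota_t)$ extends to a two-sided stationary irreducible finite Markov chain, which is ergodic. Also, $\iota_t$ and $\eps_t$ are independent fair bits, independent of $(N_t,\ell_t,V_t)$. For stationary ergodic sequences, relative frequencies converge almost surely and uniformly over any countable Vapnik--Chervonenkis class \cite[Theorem~1]{an}. This applies here because, by right-continuity, rational endpoints suffice.

Next, as $R_n\to\infty$, the probability that $w^n_0$ begins with a given sign tends to $1/2$, also conditionally on $N_1=r$. Indeed, read backwards from time $0$, the completed runs of ones have i.i.d.\ lengths, equal to $j\ge0$ with probability $2^{-j-1}$. A run contains a reset if $j\ge R_n$. If $r\le j<R_n$, it contributes a letter, which is $-1$ exactly when $j=r$. With probability tending to one, some run of the latter kind follows the last reset. Given which runs are of which kind, each such letter is $-1$ with probability $2^{-r-1}/(2^{-r}-2^{-R_n})\to1/2$.

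Choose $R_n$ so that these probabilities are within $1/n$ of $1/2$ and $(T+1)2^{-R_n}\le1/n$. Then choose $L_n$ so that $[T+1-L_n,0)$ contains an $n$-reset with probability at least $1-1/n$. None of these choices involves the weights $\gamma_i$, which are fixed afterwards.

Let $\mathcal E_n$ be the event that \eqref{GC} holds, that there is an $n$-reset in $[T+1-L_n,0)$ but none in $[0,T]$, and that $w^n_0$ begins with $+1$. Then $\PP(\mathcal E_n)\to1/2$. By Lemma~\ref{l:ar}, this event and the words $w^n_t$, $t\le T+1$, are determined by the data.

\smallskip\emph{The sample is sorted.} Put $\gamma=a_1\gamma_{3n-1}$. By \eqref{display} and \eqref{lex}, there are nonrandom numbers $y_\ell$ such that every query $t$ of type $\ell$ satisfies
\begin{equation}\label{pos}
Y_{t-1}=y_\ell+\gamma(u^{3n-1}_{t-1}+\xi_t),\qquad|\xi_t|\le\eta\sigma_{3n-1}<1/6 .
\end{equation}
Put $\vartheta=|v_{L_n}(w^n_{T+1})|$ and
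\[
J_\ell=(y_\ell-\gamma\vartheta,\ y_\ell+\gamma\vartheta),\qquad J^\circ_\ell=[y_\ell-\gamma,\ y_\ell+\gamma].
\]
Again by \eqref{display} and \eqref{lex}, $Y_{t-1}$ can lie in $J_\ell\cup J^\circ_\ell$ only if $t$ is a query of type $\ell$.

Suppose that $\mathcal E_n$ holds and that $t\in[1,T]$ is a query. Then $w^n_{t-1}\eps_t$ is a prefix of $w^n_{T+1}$, which has length at most $L_n$. So $\vartheta-|u^{3n-1}_{t-1}|$ has sign $\eps_t$ and size at least $\sigma_{3n-1}$. As the words begin with $+1$, both $\vartheta$ and $|u^{3n-1}_{t-1}|$ are at least $7/6$. Moreover, the sign of $u^{3n-1}_{t-1}$ alternates from one query to the next. From \eqref{pos} we conclude that, on $\mathcal E_n$:
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Every $t\in[1,T]$ with $Y_{t-1}\in J_\ell$ has $\eps_t=1$.
\item\label{S2} For each of the two components of $J_\ell\setminus J^\circ_\ell$ there is a parity $\iota$ such that the component contains $Y_{t-1}$ for all queries $t\in[1,T]$ of type $\ell$ with $\eps_t=1$ and $\iota_t=\iota$.
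\end{enumerate}
On the other hand, suppose that $t=1$ is a query, that $w^n_0$ begins with $-1$ and that $[-L_n,0)$ contains an $n$-reset. Then $|u^{3n-1}_0|\le5/6$, so $Y_0\in J^\circ_{\ell_1}$. Hence the nonrandom set $\mathcal X_n=\{x:x_1\in\bigcup_\ell J^\circ_\ell\}$ satisfies
\begin{equation}\label{mass}
\liminf_{n\to\infty}\mu(\mathcal X_n)\ge\tfrac12\PP(N_1=r)=2^{-r-2}.
\end{equation}

\smallskip\emph{Every tree finds the sorted intervals.} Consider one tree, and let $n\ge1/\alpha$. Since $\alpha^{D_n}T\ge m$, rules (i) and (iii) show that it has $2^{D_n}$ nodes at depth $D_n$, the root having depth zero. For $\tau\in\RR$, let $W_j(\tau)$ be the fraction of the data lying in nodes of depth $j$ whose first side contains $\tau$. A split along the first direction leaves $\tau$ in only one child, which holds at most a fraction $1-\alpha$ of the points. By rule (ii),
\begin{equation}\label{stab}
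\EE[W_j(\tau)\mid\mathcal D_T]\le(1-\alpha\rho)^j,\qquad j\le D_n .
\end{equation}

Work on $\mathcal E_n$. Let $A=A_1\times Q$ be a node of depth $D_n$, and call $(A,\ell)$ bad if $A_1$ meets $J^\circ_\ell$ but is not contained in $J_\ell$. Then $A_1$ contains an endpoint of $J_\ell$ and a whole component of $J_\ell\setminus J^\circ_\ell$. By \ref{S2} and \eqref{GC},
\[
\mu(A\cap\{x_1\in J^\circ_\ell\})\le\PP(N_1=r,\ \ell_1=\ell,\ V_1\in Q)\le4\frac{\#A}T+4\delta_n .
\]
Sum over the at most $K_n2^{D_n}$ bad pairs, and apply \eqref{stab} to the $2K_n$ endpoints. Put $\mathcal G_n=\mathcal E_n\cap\{X\in\mathcal X_n\}$. We find that the probability that $\mathcal G_n$ occurs, while the first side of the leaf of $X$ is contained in no $J_\ell$, is at most
\[
\omega_n=8K_n(1-\alpha\rho)^{nK_n}+\frac4n\le\frac8{\alpha\rho n}+\frac4n .
\]

If the first side of the leaf is contained in some $J_\ell$, then $T_\Lambda(X)\ge1-M$ by \ref{S1}. In any case $T_\Lambda(X)\ge-1-M$. By Markov's inequality, the probability that $\mathcal G_n$ occurs and more than $1/8$ of the trees fail the first bound is at most $8\omega_n$. On the rest of $\mathcal G_n$,
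\[
\hat f_{T_n}(X)-f(X)\ge1-\tfrac28-2M\ge\tfrac12 .
\]
Since $X$ is independent of the data, \eqref{mass} gives $\liminf_n\PP(\mathcal G_n)\ge2^{-r-3}$. This proves \eqref{neg} with $\pi=2^{-r-3}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{an} Adams, T.~M. and Nobel, A.~B. (2010). Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.} 38, 1345--1367.
\bibitem{andrews} Andrews, D.~W.~K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21, 930--934.
\bibitem{bdps} Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. In \emph{Proceedings of COLT 2009}.
\bibitem{bps} Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
\bibitem{breiman} Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.
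\bibitem{dn} Davis, R.~A. and Nielsen, M.~S. (2020). Modeling of time series using random forests: theoretical developments. arXiv:2008.02479.
\bibitem{ddv} Dehling, H., Durieu, O. and Voln\'y, D. (2008). New techniques for empirical processes of dependent data. arXiv:0806.2941.
\bibitem{durieu} Durieu, O. (2012). Empirical processes of iterated maps that contract on average. arXiv:1206.4903.
\bibitem{gmy} Gy\"orfi, L., Morvai, G. and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. \emph{IEEE Trans. Inform. Theory} 44, 886--892.
\bibitem{hrs} Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. In \emph{Proceedings of FOCS 2021}.
\bibitem{littlestone} Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 285--318.
\bibitem{rst} Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161, 111--153.
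\bibitem{sns} Shiraishi, H., Nakamura, T. and Shibuki, R. (2022). Time series quantile regression using random forests. arXiv:2211.02273.
\bibitem{ww} Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\bibitem{zlz} Zhang, S., Lu, Z. and Zheng, C. (2025). A simple and effective random forest modelling for nonlinear time series data. arXiv:2511.06544.
\end{thebibliography}

\end{document}
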